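# The Cost of Simultaneous Estimation in Distributional Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributional single index model, the conditional distribution of the response increases stochastically with a linear index of $p$ covariates. The index and the distributions can be estimated simultaneously by minimizing the continuous ranked probability score. This estimator has been regarded as infeasible, because the index can order $n$ observations in about $n^{2p-2}$ ways. We determine the exponent of its worst-case computational cost for every fixed $p\ge2$, assuming the Strong Exponential Time Hypothesis (SETH). If the response takes $K$ distinct values, the estimator can be computed with $O(Kn^{2p-2}\log^2 n)$ arithmetic operations. Under SETH, the resulting exponents, $2p-1$ for general responses and $2p-2$ for binary responses, cannot be lowered. Under the same hypothesis, $2p-2$ is also the exact exponent for least squares in the monotone single index model.

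## 1 Introduction

Shape constraints make it possible to estimate conditional distributions without a parametric family or a bandwidth. Isotonic distributional regression (IDR; Henzi et al., 2021) assumes only that the response increases stochastically with the covariate. The distributional index model (DIM) of Henzi et al. (2023) extends this idea to several covariates. With a real-valued index, it states that

$$\mathbb P(Y\le y\mid X)=F_{\alpha^\top X}(y),\qquad F_u\preceq_{\rm st}F_v\ \text{ if } u\le v,$$

where $\alpha\in\mathbb R^p$, and $F\preceq_{\rm st}G$ means that $F(y)\ge G(y)$ for all $y$. The coordinates of $X$ may be basis functions of the original covariates. For binary $Y$, this is the monotone single index model (Balabdaoui et al., 2019).

Henzi et al. (2023) first estimate the index and then apply IDR. In their Section 5.2, they also consider minimizing the continuous ranked probability score (CRPS) jointly over $\alpha$ and $(F_u)_u$. They prove that a minimizer exists, but judge it infeasible to compute, since the number of orders induced by $\alpha$ grows like $n^{2p-2}$ (Cover, 1967; Balabdaoui et al., 2019). Balabdaoui et al. (2024) later proved the rate $n^{-1/3}$ for weighted versions of this estimator. They compute it by a grid search followed by local optimization, and point out that this need not find a global minimizer.

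A count of candidates is not a lower bound. Isotonic regression itself selects one of $2^{n-1}$ partitions in linear time. We therefore ask how far an exhaustive search over the orders can be improved.

For responses with $K$ distinct values, applying the pool-adjacent-violators algorithm to every order and every threshold takes $O(Kn^{2p-1})$ operations. In Section 3, we remove one factor $n$, up to logarithms. Our main result, in Section 4, is that no further power of $n$ can be removed unless the Strong Exponential Time Hypothesis fails. The worst-case cost is thus the number of orders times the number of thresholds. With three covariates, for example, the exponent is $4$ for the conditional mean and $5$ for the conditional distribution.

To our knowledge, no lower bound of this kind was known for either model. Finding the best halfspace for binary labels is NP-hard when the dimension is part of the input (Johnson and Preparata, 1978). For fixed $p$, however, that problem can be solved in time $O(n^p)$, so it does not explain an exponent near $2p$. Conditional lower bounds with exponents that grow with the dimension are known for least median of squares (Erickson et al., 2006) and for small neural networks (Froese et al., 2022). The efficient algorithms of Kalai and Sastry (2009) and Kakade et al. (2011) give risk bounds in a correctly specified model with a Lipschitz link, but do not minimize the empirical criterion.

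The closest work in technique is by Bringmann et al. (2019), who prove a conditional lower bound of $n^{4-o(1)}$ for the discrete Fréchet distance under translations of the plane. We borrow their idea of storing two choices in one real parameter, on a coarse and a fine scale. Most of our work goes into the additional factor $K$, which is specific to distributional regression.

## 2 Simultaneous estimation

Fix $p\ge2$, and let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be the training data. With $\operatorname{CRPS}(F,y)=\int(F(z)-\mathbf 1\{y\le z\})^2\,dz$, define the profile loss

$$\ell(\alpha)=\min\Big\{\sum_{i=1}^n\operatorname{CRPS}(F_i,y_i):\ F_i\preceq_{\rm st}F_j\text{ if }\alpha^\top x_i\le\alpha^\top x_j\Big\}.$$

The simultaneous estimator consists of a minimizer of $\ell$ and the corresponding IDR. For $b\in\mathbb R^n$, let

$$\operatorname{RSS}(\alpha;b)=\min\Big\{\sum_{i=1}^n(b_i-f_i)^2:\ f_i\ge f_j\text{ if }\alpha^\top x_i\le\alpha^\top x_j\Big\}.$$

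IDR solves this least squares problem at every threshold (Henzi et al., 2021), so that

$$\ell(\alpha)=\int_{\mathbb R}\operatorname{RSS}\big(\alpha;(\mathbf 1\{y_i\le z\})_{i=1}^n\big)\,dz. \tag{1}$$

If the responses take $K$ distinct values, (1) is a sum of $K-1$ terms, weighted by the gaps between these values. The profile least squares criterion of the monotone single index model is $\operatorname{RSS}(\alpha;(-y_i)_{i=1}^n)$. It equals $\ell(\alpha)$ for responses in $\{0,1\}$.

We use the classical description of antitonic regression (Robertson et al., 1988, Section 1.2). For any $\mu\in\mathbb R$, the *diagram* of $b$ centered at $\mu$ consists of the points

$$\Big(\#\{i:\alpha^\top x_i\le u\},\ \sum_{i:\,\alpha^\top x_i\le u}(b_i-\mu)\Big),\qquad u\in\mathbb R .$$

The fitted values are $\mu$ plus the slopes of its least concave majorant. Summing over the edges of the majorant gives

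$$\operatorname{RSS}(\alpha;b)=\sum_{i=1}^n(b_i-\mu)^2-\sum_{\text{edges}}\frac{(\text{rise})^2}{\text{run}}. \tag{2}$$

To compare upper and lower bounds in one model of computation, we use a random access machine with words of $O(\log n)$ bits. We say that an algorithm *minimizes $\ell$ in time* $O(t(n))$ if the following holds for every fixed $C$. Given integer data of absolute value at most $n^C$, it returns in time $O(t(n))$ a rational vector $\hat\alpha$ with

$$\ell(\hat\alpha)\le\min_\alpha\ell(\alpha)+1/n. \tag{3}$$

Lower bounds for this task apply in particular to exact minimization.

## 3 Computation

Exchanging two neighbors in the order moves only one point of each diagram. Hence the loss can be updated instead of recomputed.

**Theorem 3.1 (Upper bound).** *Let $p\ge2$ be fixed. If the responses take $K$ distinct values, then $\ell$ can be minimized in time $O(Kn^{2p-2}\log^2n)$. An exact minimizer can be found with the same order of arithmetic operations. For the least squares criterion of the monotone single index model, both statements hold without the factor $K$.*

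The proof, in Appendix A, combines two standard tools from computational geometry. Dynamic convex hulls have been used in a similar way by Tatti (2022) to update summaries of ROC curves.

## 4 Lower bounds

### 4.1 Optimality of exhaustive search

A *clause* is a disjunction of Boolean variables and negated variables, called literals. A *$w$-CNF formula* is a conjunction of clauses with at most $w$ literals each. We work under the following standard conjecture, which goes back to Impagliazzo and Paturi (2001).

**(SETH)** For every $\delta>0$, there is a $w$ such that no algorithm decides the satisfiability of $w$-CNF formulas in $\nu$ variables in time $O(2^{(1-\delta)\nu})$.

**Theorem 4.1 (Lower bound).** *Assume SETH, and fix $p\ge2$ and $\varepsilon>0$.*

*(i) For any $\kappa\in(0,1]$, no algorithm minimizes $\ell$ in time $O(n^{2p-2+\kappa-\varepsilon})$ on all datasets with at most $n^\kappa$ distinct responses. In particular, time $O(n^{2p-1-\varepsilon})$ is impossible for general responses.*

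*(ii) No algorithm minimizes $\ell$ in time $O(n^{2p-2-\varepsilon})$ on all datasets with responses in $\{0,1\}$. The same lower bound therefore holds for least squares in the monotone single index model.*

All these exponents match Theorem 3.1. The proof is a deterministic reduction, so the theorem extends to randomized algorithms if SETH is assumed for them.

The proof is given in Appendix B and has four steps.

1. We write $\alpha=(1,\beta)$ and store almost $2\log_2n$ Boolean variables in each coordinate of $\beta$. A few digits are left empty, in a pattern that lets any clause be read from a single linear form in $\beta$.
2. For each clause, two evenly spaced rows of observations slide past each other as this linear form varies. They create a peak in the diagram exactly when the clause is violated. One threshold can thus evaluate an entire formula.
3. Different thresholds evaluate different formulas, which accounts for almost $\log_2K$ further variables. The indicators $\mathbf 1\{y_i\le z\}$ can only increase with $z$, so we spread their changes evenly enough to preserve the peaks.
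4. The effect of a peak on the loss depends slightly on its position. Summed over the thresholds, these errors could exceed the signal. We cancel them with additional thresholds.

### 4.2 Approximate minimization

The tolerance in (3) is $n^{-2}$ on the scale of the mean score $\ell/n$. Much coarser approximations still require an exponent proportional to $p$.

**Corollary 4.2.** *Assume SETH, and fix $p\ge2$, $\varepsilon>0$ and $a$ with $1/(p-1)<a\le2$. No algorithm minimizes $\ell/n$ up to an additive error $n^{-a}$ in time $O(n^{a(p-1)-\varepsilon})$, even for binary responses.*

The choice $a=2/3$ corresponds to the squared estimation error in Balabdaoui et al. (2024). It gives the exponent $2(p-1)/3$ for $p\ge3$. We do not claim that the corollary is sharp for $a<2$.

## 5 Discussion

Under SETH, the count of orders used by Henzi et al. (2023) gives the exact exponent of simultaneous estimation for binary responses. For general responses, the exponent is larger by exactly one. Although the regression problems at neighboring thresholds are very similar, no algorithm can gain a power of $n$ from this similarity in the worst case.

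The lower bounds concern global minimization on arbitrary data. Our datasets have repeated covariate values and, in part (i), carefully chosen gaps between the responses. They do not rule out fast algorithms for samples from a correctly specified DIM, or other estimators with the same statistical accuracy. They do show that a faster method with a guarantee of global optimality must make assumptions about the data.

Balabdaoui et al. (2024) also propose weighting the thresholds by the empirical distribution of the responses. The algorithm of Theorem 3.1 works with these weights, and for binary responses the minimizers are unchanged. Our proof of Theorem 4.1(i) chooses the weights freely, however, so we leave open whether the additional factor $n$ is necessary for their criterion.

## Appendix A: Proof of Theorem 3.1

In both appendices, $d=p-1$. We use the following known results.

**Lemma A.1.**

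*(i) (Edelsbrunner et al., 1986, 1993.) For fixed $d\ge2$, an arrangement of $h$ hyperplanes in $\mathbb R^d$ has $O(h^d)$ faces, and their incidence graph can be constructed with $O(h^d)$ operations. For $d=1$, sorting takes $O(h\log h)$ operations.*

*(ii) (Overmars and van Leeuwen, 1981.) The upper convex hull of at most $n$ points in the plane can be maintained with $O(\log^2n)$ operations per insertion or deletion. Its vertices are stored in order in a balanced tree, which is updated by splitting and joining such trees.*

*Proof of Theorem 3.1.* Merge observations with equal covariates into weighted points. A small perturbation of $\alpha$ breaks all ties between distinct points and only removes constraints. Hence $\ell$ attains its minimum on an open cone without ties. Such a cone meets $\{\alpha_1=1\}$ or $\{\alpha_1=-1\}$, and we treat these two copies of $\mathbb R^d$ separately.

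The equations $\alpha^\top(x_i-x_j)=0$ define at most $n^2$ distinct hyperplanes. Let $\nu_H$ be the number of pairs that define the hyperplane $H$, so that $\sum_H\nu_H\le n^2$. Construct the arrangement and visit its open cells by depth-first search. Each facet is crossed at most twice.

In the relative interior of a facet in $H$, exactly the $\nu_H$ pairs belonging to $H$ are tied. The resulting classes of tied points depend only on $H$ and can be listed in advance. Each class is consecutive in the current order and is reversed by the crossing. This takes $\nu_H$ adjacent transpositions in total. Since $H$ contains $O(n^{2(d-1)})$ facets, the whole search uses $O(n^{2d})$ transpositions.

Maintain the majorants of the $K-1$ diagrams in (1), with $\mu=0$, by Lemma A.1(ii). At each tree node, also store the first and last vertex below it and the sum of $(\text{rise})^2/\text{run}$ over the edges between them. These data follow in constant time from those of the children, and the root gives the last term of (2). A transposition changes one point per diagram, so $\ell$ is updated with $O(K\log^2n)$ operations.

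Record the best step and replay the search to recover its order. A vector inducing this order solves a system of at most $n$ linear inequalities in $p$ variables, which takes linear time (Megiddo, 1984).

For polynomially bounded integer data, all geometric computations involve $O(\log n)$ bits. Round each edge term, multiplied by its weight in (1), down to a multiple of $n^{-4}$. The sums then also have $O(\log n)$ bits, and every value of $\ell$ is underestimated by at most $n^{-2}$. This gives (3). For the least squares criterion, one diagram suffices. ∎

## Appendix B: Proofs of Theorem 4.1 and Corollary 4.2

Fix $\rho\in(0,1)$ and a clause width $w$. Constants in $O(\cdot)$, including those in $N^{O(1)}$, may depend on $d$, $\rho$ and $w$. The number $N$ of variables is assumed to be sufficiently large. Clauses have at most $w$ literals, on distinct variables, and the empty clause is allowed.

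A *test* is a triple $(a,\mathcal H,\mathcal L)$, where $a$ is a vector of $d$ nonnegative integers and $\mathcal H,\mathcal L\subseteq\{0,\dots,m-1\}$. The first lemma provides the number $m$, a code for assignments, and the tests that we need.

**Lemma B.1.** *Suppose that $w\ge w_0(d,\rho)$. There are a power of two $m$ with $2^{N/(2d)}\le m\le2^{(1+\rho)N/(2d)}$, an injective map $\sigma\mapsto\beta(\sigma)$ from $\{0,1\}^N$ to $\{0,\dots,m^2-1\}^d$, and tests $(a_c,\mathcal H_c,\mathcal L_c)$, $c=1,\dots,M$, with the following properties.*

*(i) $M=N^{O(1)}$, and the entries of all $a_c$ are bounded by an integer $A=O(1)$.*

*(ii) For every $c$, we have $a_c^\top\beta(\sigma)=mH_c(\sigma)+L_c(\sigma)$ with integers $0\le H_c(\sigma),L_c(\sigma)<m$. Each binary digit of $H_c(\sigma)$ and $L_c(\sigma)$ depends on at most $w$ coordinates of $\sigma$.*

*(iii) For $c\le d$, $a_c$ is the unit vector $e_c$, and the range of the code is*
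$$\prod_{c=1}^d\{mH+L:\ H\in\mathcal H_c,\ L\in\mathcal L_c\}.$$

*(iv) The tests $c>d$ correspond one-to-one to all clauses in $N$ variables, and $\sigma$ violates clause $c$ if and only if $(H_c(\sigma),L_c(\sigma))\in\mathcal H_c\times\mathcal L_c$.*

*The code, its inverse and membership in $\mathcal H_c$ and $\mathcal L_c$ are computable in time $N^{O(1)}$.*

*Proof.* Let $q_0=\lceil\log_2d\rceil$, and choose an integer $q\ge2$ with $(q+q_0)/(q-1)<1+\rho$. Put $Q=2^{q+q_0}$ and $w_0=dq$. Choose distinct primes $\pi_{j,l}>wq$ for $j\le d$ and $l\le w$, and let $\Pi$ be their product. Call a positive integer *free for $j$* if none of $\pi_{j,1},\dots,\pi_{j,w}$ divides it. At least a fraction $1-1/q$ of every set $\{1,\dots,T\}$ is free for $j$.

Divide the variables into $d$ groups of size at most $\lceil N/d\rceil$. Divide each group into packets of $q$ variables, the last of which may be shorter. Read each packet as a binary number. Write the packets of group $j$ as the base-$Q$ digits of $\beta_j(\sigma)$ in the first positions that are free for $j$, and set all other digits to zero.

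The highest position used is $T\le N/(d(q-1))+O(1)$. Set $m=Q^{\lceil(T+\Pi)/2\rceil}$. The upper bound on $m$ follows from the choice of $q$, and the lower bound from injectivity. The possible values of $\beta_j(\sigma)$ are the integers whose binary digits vanish outside a fixed set. This is a product condition on their upper and lower halves, which gives (iii).

Consider a clause whose $l$-th variable lies in group $j_l$, in the packet at position $b_l$. By the Chinese remainder theorem, there are $s_1,\dots,s_d\in\{0,\dots,\Pi-1\}$ such that, for each such $l$,

$$s_j\equiv b_l\pmod{\pi_{j,l}},\qquad s_j\equiv0\pmod{\pi_{j',l}}\quad\text{for }j'\ne j .$$

Let $a=(Q^{s_1},\dots,Q^{s_d})$. Since $d$ packets sum to less than $Q$, no carries occur between base-$Q$ digits in $a^\top\beta(\sigma)$. This number is less than $m^2$, and each of its digits depends on at most $dq\le w$ variables. The same holds for $a=e_j$. This proves (i) and (ii), with $A=Q^\Pi$.

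For $j\ne j_l$, the integer $b_l+s_{j_l}-s_j$ is divisible by $\pi_{j,l}$. Hence $Q^{s_j}\beta_j(\sigma)$ has digit zero at position $b_l+s_{j_l}$. At this position, the digit of $a^\top\beta(\sigma)$ is therefore exactly the packet containing the $l$-th variable. So the clause is violated if and only if certain binary digits of $a^\top\beta(\sigma)$ take prescribed values. This is again a product condition, which gives (iv). ∎

For $0\le i<m$, let $\operatorname{rev}(i)$ be obtained by reversing the $\log_2m$ binary digits of $i$. For $0\le k<m$ and $0\le i\le m$, define

$$v_k(i)=\#\{0\le i'<i:\ \operatorname{rev}(i')<k\}-ik/m .$$

This is the discrepancy function of the sequence of van der Corput (1935), and the bound below is classical. A *pattern* is the indicator that certain binary digits of $i$ take prescribed values.

**Lemma B.2.** *We have $v_k(m)=0$ and $|v_k(i)|\le\log_2m$. On $\{0,\dots,m-1\}$, the function $v_k$ is a linear combination of $O(\log^2m)$ patterns, whose coefficients are multiples of $1/m$ in $[-1,1]$.*

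*Proof.* The first claim holds because $\operatorname{rev}$ is a permutation. For $i<m$, split $\{0,\dots,i-1\}$ into dyadic intervals, with one interval of length $2^j$ for each nonzero binary digit $j$ of $i$.

On such an interval, $\operatorname{rev}$ takes the values $\varrho+lm2^{-j}$, $0\le l<2^j$. Here $\varrho<m2^{-j}$, and each binary digit of $\varrho$ is zero or a specified digit of $i$. With $k_j=k\bmod m2^{-j}$, the interval contributes

$$\mathbf 1\{\varrho<k_j\}-k_j2^j/m\in[-1,1]$$

to $v_k(i)$. Splitting according to the highest digit in which $\varrho$ and $k_j$ differ writes $\mathbf 1\{\varrho<k_j\}$ as a sum of at most $\log_2m$ patterns. Multiply by the $j$-th digit of $i$ and sum over $j$. ∎

We now construct a set of observations, called the *block*. Put

$$\Delta=\lceil m^\rho\rceil,\qquad B=\Delta^2,\qquad W=8B,\qquad D=W^2m,\qquad R=BD .$$

Since $\Delta$ grows exponentially in $N$, we may assume that

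$$M\le\Delta/8,\qquad 4\log_2m+2\le\Delta/8. \tag{4}$$

Let $E=4dAm^2$ and $o_c=3cE$. Let $\eta_c=1/(4dA)$ for $c\le d$, and $\eta_c=1/4$ for $c>d$. A *site* is a group of observations with a common covariate vector in $\mathbb R\times\mathbb R^d$. The block has the following sites.

- Two *outer sites* of size $R$ lie at $(0,0)$ and $(o_{M+1},0)$.
- Each test $c$ has an *entry site* at $(o_c-E,0)$ and an *exit site* at $(o_c+E,0)$, both of size $D$.
- Each test $c$ has two *combs*, with *teeth* $i=0,\dots,m-1$. A tooth consists of a left and a right site, both of size $W$. The left site of tooth $i$ lies at $(o_c+mi,0)$ in the first comb and at $(o_c+i-m+1,a_c)$ in the second. The right site is the left site shifted by $(\eta_c,0)$.

Tooth $i$ is *marked* if $i\in\mathcal H_c$ in the first comb, and if $m-1-i\in\mathcal L_c$ in the second. Each test has $G=2D+4Wm\le3D$ observations, and the block has $n_0=2R+MG=O(m^{1+6\rho})$ observations.

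We consider $\alpha=(1,\beta)$ with $\beta\in\mathcal B=(-1,m^2)^d$. The index values of the combs of test $c$ then lie strictly between $o_c-E$ and $o_c+E$. Different tests therefore occupy disjoint ranges, in increasing order, between the outer sites. We say that test $c$ *fires* at $\beta$ if

$$|a_c^\top\beta-(mH+L)|<\eta_c\quad\text{for some }(H,L)\in\mathcal H_c\times\mathcal L_c. \tag{5}$$

There is at most one such pair $(H,L)$.

For $0\le k<m$ and $S\subseteq\{1,\dots,M\}$, we define binary labels $b^{k,S}$ on the block. Put $\mu_k=1/2+k/(Wm)$. Let $\zeta_c=3B+c\Delta$ for $c\in S$, and $\zeta_c=5B$ otherwise. Let $\chi$ be $1$ for a marked tooth and $0$ for an unmarked one. At each site, the first observations in a fixed numbering receive the label one, in the following numbers.

| Site | Number of ones |
|---|---|
| Outer site | $R\mu_k$ |
| Entry site of test $c$ | $D\mu_k-\zeta_c$ |
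| Exit site of test $c$ | $D\mu_k+\zeta_c$ |
| Left site of tooth $i$ | $W/2+2B\chi$ |
| Right site of tooth $i$ | $W/2-2B\chi+2\cdot\mathbf 1\{\operatorname{rev}(i)<k\}$ |

Each of these numbers is an integer between zero and the size of the site.

**Lemma B.3.**

*(i) For $0\le k<m-1$ and arbitrary $S,S'$, we have $b^{k,S}\le b^{k+1,S'}$ componentwise.*

*(ii) Let $\beta\in\mathcal B$ and $\gamma=4B^2/n_0$. On the block,*

$$\operatorname{RSS}\big((1,\beta);b^{k,S}\big)=n_0\mu_k(1-\mu_k)-\gamma\,g_{k,S}(\beta),$$

*where $g_{k,S}(\beta)=0$ if no test in $S$ fires. Otherwise, let $c$ be the smallest test in $S$ that fires, with $(H,L)$ as in (5). Then*

$$g_{k,S}(\beta)=\frac{(1+s_c)^2}{1-t_c^2}=1+O(M/\Delta), \tag{6}$$

*where*

$$s_c=\frac{-c\Delta+2v_k(H)+2v_k(m-1-L)-2k/m}{B},\qquad t_c=\frac{(2c-2-M)G+2D+4W(H+m-L)}{n_0},$$

*and $|t_c|\le1/\Delta$.*

*Proof.* When $k$ increases by one, $D\mu_k$ increases by $W=8B$, whereas $\zeta_c\in[3B,5B]$ changes by at most $2B$. The other counts in the table do not depend on $S$ and are nondecreasing in $k$. This proves (i).

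For (ii), center the labels at $\mu_k$. The first $i$ teeth of a comb sum to $2v_k(i)$, and the left site of the next tooth adds $2B\chi-k/m$. Hence every comb, every test and each outer site sums to zero. In particular, the labels have mean $\mu_k$, and the first term in (2) is $n_0\mu_k(1-\mu_k)$.

The diagram has height zero unless $u\in[o_c-E,o_c+E)$ for some $c$. Say that a tooth *covers* $u$ if its left site has index at most $u$ and its right site has index greater than $u$. At most one tooth of each comb covers $u$. By Lemma B.2 and (4), the height at $u\in[o_c-E,o_c+E)$ differs by at most $\Delta/8$ from

$$-\zeta_c+2B\cdot\#\{\text{marked teeth covering }u\}.$$

It is therefore negative unless $c\in S$ and two marked teeth cover $u$.

Tooth $H$ of the first comb and tooth $m-1-L$ of the second cover a common $u$ exactly if $|a_c^\top\beta-mH-L|<\eta_c$. So the diagram has one point of positive height for each $c\in S$ that fires, and no others. Its coordinates are

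$$r_c=R+(c-1)G+D+2W(H+m-L)=\tfrac12n_0(1+t_c),\qquad h_c=B(1+s_c).$$

Here $|h_c-(B-c\Delta)|\le\Delta/8$, so that $0<h_c<B$.

If there is no such point, the majorant is zero. Otherwise, let $c$ be the smallest such test and $c'>c$ any other. Then $h_{c'}\le h_c-3\Delta/4$. At abscissa $r_{c'}$, the segment from $(r_c,h_c)$ to $(n_0,0)$ has height at least

$$h_c-B\,MG/R\ \ge\ h_c-3M\ >\ h_{c'} .$$

The majorant thus has just the vertices $(0,0)$, $(r_c,h_c)$ and $(n_0,0)$. The sum over edges in (2) is

$$h_c^2\Big(\frac1{r_c}+\frac1{n_0-r_c}\Big)=\gamma\,\frac{(1+s_c)^2}{1-t_c^2}.$$

Finally, $|s_c|\le(M+1)/\Delta$ and $|t_c|\le MG/n_0\le1/\Delta$. ∎

We say that $\beta$ *codes* $\sigma$ if $\|\beta-\beta(\sigma)\|_\infty<1/(4dA)$. Such a $\beta$ lies in $\mathcal B$. By Lemma B.1(iii), $\beta$ codes an assignment if and only if the tests $1,\dots,d$ all fire.

If $\beta$ codes $\sigma$, then $|a_c^\top\beta-a_c^\top\beta(\sigma)|<1/4$ for all $c$. A test $c>d$ thus fires exactly if $\sigma$ violates its clause. For every firing test, the pair in (5) is $(H_c(\sigma),L_c(\sigma))$. Hence $g_{k,S}(\beta)$ depends only on $\sigma$, and we write it as $g_{k,S}(\sigma)$.

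The error in (6) is too large to be summed over many thresholds. To cancel it, we express it in terms of formulas. Identify a $w$-CNF formula $\varphi$ both with its set of clause tests and with its truth value $\varphi:\{0,1\}^N\to\{0,1\}$. Products of formulas are formulas, and so is every Boolean function of at most $w$ variables.

For $c\in\varphi$, let $\varphi^{[c]}$ indicate that $c$ is the smallest violated clause of $\varphi$. This is a formula, consisting of the earlier clauses of $\varphi$ and the negations of the literals of $c$. Moreover,

$$1-\varphi=\sum_{c\in\varphi}\varphi^{[c]}. \tag{7}$$

An *expansion* is an explicit sum $\sum_i\lambda_i\varphi_i$ of formulas with rational coefficients. Its *length* is the number of terms, and its *mass* is $\sum_i|\lambda_i|$. Both quantities add under sums and multiply under products of expansions. Fix $J=\lceil1/\rho\rceil+2$, so that $\Delta^{J-2}\ge m$.

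**Lemma B.4.** *Let $S$ be a formula $\varphi$, or let $S=\{c\}$ with $c\le d$ and put $\varphi\equiv0$. For every $k$, one can compute in time $N^{O(1)}$ an expansion $\omega_{k,S}$ of length $N^{O(1)}$ and mass $N^{O(1)}/\Delta$ such that, uniformly in $k$, $S$ and $\sigma$,*

$$g_{k,S}(\sigma)=1-\varphi(\sigma)+\omega_{k,S}(\sigma)+O(\Delta^{-J}).$$

*Its coefficients are multiples of $(Bmn_0)^{-2J}$.*

*Proof.* Regard $s_c$ and $t_c$ as functions of $\sigma$ through $H_c(\sigma)$ and $L_c(\sigma)$. By Lemma B.1(ii), every pattern of $H_c(\sigma)$ or $L_c(\sigma)$ is a formula. The same holds for $m-1-L_c(\sigma)$, whose digits are the complements of those of $L_c(\sigma)$.

Lemma B.2 therefore gives an expansion of $s_c$ of length $O(N^2)$ and mass $O((M\Delta+N^2)/B)$. Writing $H_c$ and $L_c$ in binary gives an expansion of $t_c$ of length $O(N)$ and mass $O(MG/n_0)=O(M/B)$. Their coefficients are multiples of $1/(Bm)$ and $1/n_0$, respectively. Multiplying out

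$$\psi_c=(1+s_c)^2\sum_{j=0}^Jt_c^{2j}-1$$

and cancelling the constant $1$ gives an expansion of length $N^{O(1)}$ and mass $N^{O(1)}/\Delta$. Since $|t_c|\le1/\Delta$, the fraction in (6) equals $1+\psi_c+O(\Delta^{-J})$.

If $S=\{c\}$ with $c\le d$, take $\omega_{k,S}=\psi_c$. If $S=\varphi$, take $\omega_{k,S}=\sum_{c\in\varphi}\varphi^{[c]}\psi_c$ and use (7). ∎

**Lemma B.5.** *Let $\Phi(\sigma,\tau)$ be a $w$-CNF formula in $\sigma\in\{0,1\}^N$ and $\tau\in\{0,1\}^{N'}$, where $N'\le(1-\rho)N/(2d)$. Put $Z(\sigma)=\sum_\tau\Phi(\sigma,\tau)$. In time $2^{N'}N^{O(1)}$, one can compute a number $k^*\le2^{N'}N^{O(1)}\le m$, sets $S_k$ and rational weights $\lambda_k>0$, $0\le k<k^*$, such that*

$$T(\beta)=\sum_{k<k^*}\lambda_k\,g_{k,S_k}(\beta)$$

*has the following property. Every $\beta\in\mathcal B$ with $T(\beta)\ge\max_{\mathcal B}T-1/2$ codes a maximizer of $Z$. The weights are at most $m^{O(1)}$ and have a common denominator $\Gamma\le m^{O(1)}$.*

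*Proof.* We append pairs $(S_k,\lambda_k)$ to a list in rounds, always using the next unused value of $k$. Let $T_j$ be the sum over the list after round $j$.

In round $0$, append the sets $\{1\},\dots,\{d\}$, each with weight $\Lambda=\Delta2^{N'}$. Put

$$f_0=\sum_\tau\Phi(\cdot,\tau)-\Lambda\sum_{k<d}\omega_{k,S_k}.$$

We claim that after round $j\le J$,

$$Z(\sigma)=T_j(\sigma)+\text{const}+f_j(\sigma)+O(\Lambda\Delta^{-J}), \tag{8}$$

where the constant does not depend on $\sigma$, and $f_j$ is an expansion of length at most $2^{N'}N^{O(1)}$ and mass at most $2^{N'}N^{O(1)}\Delta^{-j}$. For $j=0$, this follows from Lemma B.4.

Given $f_j$, apply (7) to each term with a positive coefficient and drop terms with coefficient zero. This yields

$$f_j=\text{const}-\sum_i\lambda'_i\varphi_i,\qquad\lambda'_i>0,$$

where the sum has length and mass at most $M$ times those of $f_j$. In round $j+1$, append the pairs $(\varphi_i,\lambda'_i)$, at positions $k_i$, say. Their total weight is at most $2^{N'}N^{O(1)}=o(\Lambda)$. By Lemma B.4,

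$$T_{j+1}-T_j=f_j+\text{const}+\sum_i\lambda'_i\,\omega_{k_i,\varphi_i}+O(\Lambda\Delta^{-J}).$$

Hence the claim holds for $j+1$ with $f_{j+1}=-\sum_i\lambda'_i\,\omega_{k_i,\varphi_i}$.

Stop after round $J$. As $J$ is constant, the list has at most $2^{N'}N^{O(1)}\le m^{1-\rho}N^{O(1)}\le m$ entries, so all values of $k$ are admissible. The claims about time and weights follow as well, with $\Gamma$ a fixed power of $Bmn_0$. Since $\Delta^{J-2}\ge2^{N'}$, the last two terms in (8) tend to zero uniformly for $j=J$. Thus

$$T(\beta)=Z(\sigma)+\text{const}+o(1)\qquad\text{whenever }\beta\text{ codes }\sigma .$$

For such $\beta$, (6) also gives $T(\beta)\ge(d-o(1))\Lambda$. If $\beta\in\mathcal B$ codes no assignment, one of the tests $1,\dots,d$ does not fire. The later rounds have total weight $o(\Lambda)$, so $T(\beta)\le(d-1+o(1))\Lambda$. The lemma follows because $Z$ is integer-valued. ∎

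It remains to exclude directions outside $\mathcal B$. Given a number $o^*$, define *anchor points* $z_0=(o^*,0)$ and

$$z_{2j-1}=z_{2j-2}+(1,e_j),\qquad z_{2j}=z_{2j-1}+(m^2,-e_j),\qquad j=1,\dots,d .$$

Call $\alpha$ *admissible* if $\alpha^\top z_0<\dots<\alpha^\top z_{2d}$. Adding the two inequalities for one $j$ shows that $\alpha_1>0$. So the admissible vectors are exactly the positive multiples of $(1,\beta)$ with $\beta\in\mathcal B$. All covariates below become integers after multiplication by $4dA$, which does not change $\ell$.

*Proof of Theorem 4.1(i).* Suppose that an algorithm with the stated running time exists. We may assume that $\varepsilon<1$. Choose $\rho$ so small that

$$\frac{(1+6\rho)(1+\rho)(2d+\kappa-\varepsilon)}{2d+\kappa(1-\rho)}<1. \tag{9}$$

This choice does not depend on $w$. Let $w\ge w_0(d,\rho)$ be arbitrary, and let $\Phi$ be a $w$-CNF formula in $\nu$ variables. Split the variables into

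$$N=\Big\lceil\frac{2d\nu}{2d+\kappa(1-\rho)}\Big\rceil\qquad\text{and}\qquad N'=\nu-N\le\frac{\kappa(1-\rho)N}{2d}$$

variables, and apply Lemma B.5.

Define integers $\xi_0=0$ and $\xi_{k+1}=\xi_k+\Gamma n_0\lambda_k$ for $k<k^*$. Give an observation of the block the response $\xi_k$, where $k$ is the first position at which its label in $b^{k,S_k}$ is one. If there is no such position, give it the response $\xi_{k^*}$. By Lemma B.3(i), the indicators in (1) equal $b^{k,S_k}$ on the block for all thresholds in $[\xi_k,\xi_{k+1})$.

Add one observation at each anchor point $z_l$, with $o^*=o_{M+2}$ and response $\xi_{k^*}+2l(n_0\xi_{k^*}+2)$.

If $\alpha$ is admissible, the anchors follow the block in the order of their responses. The thresholds from $\xi_{k^*}$ onwards then contribute nothing to (1). At lower thresholds, the anchors have label zero and are fitted exactly without affecting the block. By Lemma B.3(ii),

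$$\ell(\alpha)=\text{const}-4B^2\Gamma\,T(\beta),\qquad \ell(\alpha)\le n_0\xi_{k^*}.$$

If $\alpha$ is not admissible, then $\alpha^\top z_l\le\alpha^\top z_{l-1}$ for some $l$. At every threshold between the responses of these two anchors, they contribute at least $1/2$ to the residual sum of squares. Hence $\ell(\alpha)\ge n_0\xi_{k^*}+2$.

Any $\hat\alpha$ satisfying (3) is therefore admissible, and by Lemma B.5 its vector $\beta$ codes a maximizer $\hat\sigma$ of $Z$. We recover $\hat\sigma$ by rounding. The formula is satisfiable if and only if $Z(\hat\sigma)>0$, which can be checked in time $2^{N'}N^{O(1)}$.

The dataset has $n=n_0+2d+1\ge m$ observations with polynomially bounded entries. It can be written down from the table of counts in time $nN^{O(1)}$. The number of distinct responses is at most

$$k^*+2d+1\le m^{\kappa(1-\rho)}N^{O(1)}\le n^\kappa,$$

so the algorithm applies. Finally,

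$$\log_2n\le\frac{(1+6\rho)(1+\rho)}{2d+\kappa(1-\rho)}\,\nu+O(1).$$

By (9), the total time is $O(2^{(1-\delta)\nu})$ for some $\delta>0$ that does not depend on $w$. This contradicts SETH. ∎

*Proof of Theorem 4.1(ii).* Again assume that $\varepsilon<1$, and choose $\rho$ with $(1+6\rho)(1+\rho)(2d-\varepsilon)<2d$. Let $w\ge w_0(d,\rho)$, and let $\Phi$ be a $w$-CNF formula in $N$ variables.

Form a list $S_1,\dots,S_V$, with $V\le M$, as follows. It contains $\{1\},\dots,\{d\}$. For each clause of $\Phi$, it also contains the set of tests of the one-literal clauses obtained by negating its literals. Then every $S_j$ contains a firing test if and only if $\beta$ codes a satisfying assignment of $\Phi$.

Take $V$ copies of the block, and shift copy $j$ by $((j-1)o_{M+2},0)$. Give its observations the values $b^{0,S_j}+2d+V-j$. Place $Vn_0$ observations with value $2d-l$ at each anchor point $z_l$, where $o^*=Vo_{M+2}$. Denote the vector of all values by $b$. Its entries are integers between $0$ and $U=V+2d$.

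For admissible $\alpha$, the ranges of values decrease from each copy to the next, and then along the anchors. The antitonic regression therefore splits over the copies, and

$$\operatorname{RSS}(\alpha;b)=\frac{Vn_0}4-\gamma\sum_{j=1}^Vg_{0,S_j}(\beta).$$

By (6) and $VM/\Delta\to0$, the sum is $V+o(1)$ if $\beta$ codes a satisfying assignment, and at most $V-1+o(1)$ otherwise. For $\alpha$ that is not admissible, two anchor sites alone give $\operatorname{RSS}(\alpha;b)\ge Vn_0/2$.

Now replace each observation with value $b_i$ by $U$ observations at the same covariate. Give $b_i$ of them the response $0$ and the others the response $1$. For this binary dataset, $n=2pUVn_0$ and

$$\ell(\alpha)=\operatorname{RSS}(\alpha;b)/U+\text{const}.$$

If $\Phi$ is satisfiable, every $\alpha$ that does not code a satisfying assignment exceeds the minimal loss by at least $\gamma/(2U)=2B^2/(Un_0)>1/n$. So we can decide satisfiability by decoding $\hat\alpha$ and evaluating $\Phi$.

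Since $n\le2^{(1+6\rho)(1+\rho)N/(2d)}N^{O(1)}$, an algorithm with running time $O(n^{2d-\varepsilon})$ would decide satisfiability in time $O(2^{(1-\delta)N})$, with $\delta>0$ independent of $w$. This contradicts SETH. ∎

*Proof of Corollary 4.2.* Suppose that such an algorithm exists. Given a binary dataset of size $n_1$, repeat each observation $\lceil n_1^{2/a-1}\rceil$ times. The mean profile loss is unchanged, and the new size satisfies $n_1^{2/a}\le n\le2n_1^{2/a}$. An error of at most $n^{-a}\le n_1^{-2}$ in the mean loss gives (3) for the original data. The total time is

$$O(n+n^{ad-\varepsilon})=O\big(n_1^{2/a}+n_1^{2d-2\varepsilon/a}\big).$$

Both exponents are below $2d$, since $ad>1$. This contradicts Theorem 4.1(ii). ∎

## References

Balabdaoui, F., Durot, C., and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli*, 25:3276–3310.

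Balabdaoui, F., Henzi, A., and Looser, L. (2024). Estimation and convergence rates in the distributional single index model. arXiv:2310.13973.

Bringmann, K., Künnemann, M., and Nusser, A. (2019). Fréchet distance under translation: Conditional hardness and an algorithm via offline dynamic grid reachability. In *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms*.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, 15:434–439.

Edelsbrunner, H., O'Rourke, J., and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15:341–363.

Edelsbrunner, H., Seidel, R., and Sharir, M. (1993). On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22:418–429.

Erickson, J., Har-Peled, S., and Mount, D. M. (2006). On the least median square problem. *Discrete & Computational Geometry*, 36:593–607.

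Froese, V., Hertrich, C., and Niedermeier, R. (2022). The computational complexity of ReLU network training parameterized by data dimensionality. *Journal of Artificial Intelligence Research*, 74:1775–1790.

Henzi, A., Kleger, G.-R., and Ziegel, J. F. (2023). Distributional (single) index models. *Journal of the American Statistical Association*, 118:489–503.

Henzi, A., Ziegel, J. F., and Gneiting, T. (2021). Isotonic distributional regression. *Journal of the Royal Statistical Society: Series B*, 83:963–993.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375.

Johnson, D. S. and Preparata, F. P. (1978). The densest hemisphere problem. *Theoretical Computer Science*, 6:93–107.

Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems 24*.

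Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Proceedings of the 22nd Conference on Learning Theory*.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127.

Overmars, M. H. and van Leeuwen, J. (1981). Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 23:166–204.

Robertson, T., Wright, F. T., and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Tatti, N. (2022). Maintaining AUC and H-measure over time. *Machine Learning*, 111:3839–3862.

van der Corput, J. G. (1935). Verteilungsfunktionen I. *Proceedings of the Koninklijke Akademie van Wetenschappen te Amsterdam*, 38:813–821.
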